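# A Short Proof of the Regret Bound for Bilinear Matching Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit *bilinear matching bandits*, in which a learner repeatedly matches $M$ users to distinct items and sees a noisy bilinear reward on each chosen edge. The main theorem of Cho and Oh (2026) bounds the regret of their algorithm HybridRRD by $\widetilde{\mathcal O}(\sigma d_2\sqrt{d_1MT}+BMd_1d_2)$ with high probability. We give a short, self-contained proof for the same algorithm, assumptions and tuning, with explicit constants. One Gaussian integral controls both the ridge estimation error and the cumulative prediction error, and Cauchy–Schwarz within each user row handles the matching design. The argument needs no pseudoinverses, no concentration bound for quadratic forms, no stopping-time bootstrap and no Freedman inequality.

## 1 Introduction

A platform that allocates scarce items to users has to learn which pairs work well while it is allocating them. Cho and Oh [3] model the value of a pair as $x^\top\Theta^\star y$, with user features $x\in\mathbb R^{d_1}$, item features $y\in\mathbb R^{d_2}$ and an unknown matrix $\Theta^\star$. Standard linear semi-bandit methods give a leading regret term of order $d_1d_2\sqrt{MT}$. Their main result [3, Theorem 4] lowers it to $d_2\sqrt{d_1MT}$.

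Two parts of their proof are long. The first lifts the optimality condition of a row-wise design to a possibly singular covariance matrix in dimension $d_1d_2$. The second bounds the prediction error of ridge regression. It expands an error recursion, treats the linear noise, quadratic noise and sampling fluctuations separately, and closes the estimates with a stopping time.

Our approach avoids both the lifting and the expansion. The contributions are the following.

- **One supermartingale for the ridge estimator.** We run the Gaussian method of mixtures with half its usual exponent. The noise then cancels only half of each update to the design matrix, and the other half pays for that round's prediction error (Lemma 6).
- **A direct route from the design to realized regret.** A scalar inequality on each edge gives the one-step regret bound (Lemma 5). One Chernoff bound then compares realized regret with realized prediction error.
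- **The full theorem with explicit constants.** The resulting bound holds for every regularizer, every reward weight and every threshold in $(0,1]$. The theorem of [3] follows by substitution.

## 2 Related Work

**Bilinear matching bandits.** The model, algorithm and theorem are due to Cho and Oh [3], and theirs is the only earlier proof we know. We keep their split into high-width and low-width rounds. We also keep their short determinant argument for the high-width rounds, which is reproved in Appendix B.1.

**Reductions to online regression.** Bounding one-step regret by a multiple of squared prediction error plus a constant is the SquareCB method of Foster and Rakhlin [7]. Foster et al. [5] prove such an inequality for a log-determinant barrier, and Lemma 5 is a row-wise version of that idea. Qin and Zhang [12] treat combinatorial semi-bandits with a log-barrier on arm marginals. These reductions are stated for bounded observations. They do not directly give the present theorem, where ridge predictions are unclipped and the leading term scales with the noise level rather than the reward range.

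**Self-normalized bounds and online least squares.** The recursion for the least-squares error used in [3] goes back to Lai and Wei [9]. Gaussian mixtures are the standard route to confidence ellipsoids [4, 1]. Summing the resulting confidence widths, as in [11], bounds the cumulative prediction error by a product of two dimension factors, one more than we can afford. More recently, Chen et al. [2] bound exponential moments of one-dimensional self-normalized martingales. Jin [8] uses a supermartingale built on the squared estimation error to count corrections to a ridge predictor under Gaussian noise.

**Tempering and offsets.** Lowering an exponent so that a negative quadratic term survives is a known device. It appears in Zhang's analyses of tempered posteriors [15, 16] and in offset Rademacher complexity [10]. Lemma 6 applies it to the mixture of [4, 1], one round at a time. Our last step is the usual multiplicative Chernoff argument for adapted sequences (see, e.g., [6, Appendix A]), applied to a difference of two nonnegative variables.

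## 3 Preliminaries

### 3.1 Notation

We use $[n]=\{1,\dots,n\}$ and $\langle A,A'\rangle=\operatorname{tr}(A^\top A')$. The symbol $\preceq$ is the positive semidefinite order, $\otimes$ is the Kronecker product, and $\operatorname{vec}$ stacks columns.

### 3.2 Problem Formulation

**Model.** Round $t\in[T]$ begins with user contexts $x_{t,1},\dots,x_{t,M}\in\mathbb R^{d_1}$ and item contexts $y_{t,1},\dots,y_{t,N}\in\mathbb R^{d_2}$, where $N\ge M$. These may depend on the past. The learner picks an injection $\pi_t:[M]\hookrightarrow[N]$ and sees
$$r_{t,i}=x_{t,i}^\top\Theta^\star y_{t,\pi_t(i)}+\eta_{t,i},\qquad i\in[M].$$

**Linearization.** Put $p=d_1d_2$, $\theta^\star=\operatorname{vec}(\Theta^\star)$ and $z_{t,i,j}=y_{t,j}\otimes x_{t,i}$. The mean rewards form the matrix $(R_t)_{ij}=z_{t,i,j}^\top\theta^\star$. Write
$$\mathbf S_t(\pi)=\sum_{i=1}^M z_{t,i,\pi(i)}z_{t,i,\pi(i)}^\top,\qquad \mathbf S_t=\mathbf S_t(\pi_t),\qquad \nu_t=\sum_{i=1}^M z_{t,i,\pi_t(i)}\eta_{t,i}.$$

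**Matchings.** An injection $\pi$ has incidence matrix $(X_\pi)_{ij}=\mathbb 1\{\pi(i)=j\}$. Let $\mathcal M$ be the set of nonnegative $M\times N$ matrices with row sums equal to one and column sums at most one. By the Birkhoff–von Neumann theorem [13, Chapter 18], $\mathcal M$ is the convex hull of the $X_\pi$. This fact serves only to define the algorithm's sampling step.

**Objective.** The pseudo-regret is
$$\mathrm{Reg}(T)=\sum_{t=1}^T\mathrm{reg}_t,\qquad \mathrm{reg}_t=\max_\pi\langle X_\pi-X_{\pi_t},R_t\rangle .$$

### 3.3 Assumptions

**Filtration.** Let $\mathcal F_t$ contain the first $t-1$ rounds and the contexts of round $t$. Set $\mathcal G_t=\mathcal F_t\vee\sigma(\pi_t)$, $\mathcal H_{t,i}=\mathcal G_t\vee\sigma(\eta_{t,1},\dots,\eta_{t,i})$ and $\mathcal F_{T+1}=\mathcal H_{T,M}$. The assumptions are those of [3], whose $\sigma_\eta$ we write as $\sigma$.

**Assumption 1 (Boundedness).** *For positive constants $L_x,L_y,S$, we always have $\|x_{t,i}\|_2\le L_x$, $\|y_{t,j}\|_2\le L_y$ and $\|\Theta^\star\|_F\le S$.*

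With $L=L_xL_y$ and $B=SL$, this gives $\|z_{t,i,j}\|_2\le L$ and $0\le\mathrm{reg}_t\le2BM$.

**Assumption 2 (Noise).** *For some $\sigma>0$, each $\eta_{t,i}$ is centered given $\mathcal H_{t,i-1}$ and satisfies $\mathbb E[e^{\alpha\eta_{t,i}}\mid\mathcal H_{t,i-1}]\le e^{\alpha^2\sigma^2/2}$ for all $\alpha\in\mathbb R$.*

**Remark 3 (How the noise enters).** Passing to a regular conditional distribution shows that $\alpha$ may be $\mathcal H_{t,i-1}$-measurable. Fix $w\in\mathbb R^p$ and take $\alpha=w^\top z_{t,i,\pi_t(i)}$ successively for $i=M,\dots,1$. This gives
$$\mathbb E\big[e^{w^\top\nu_t}\mid\mathcal G_t\big]\le \exp\big(\sigma^2w^\top \mathbf S_tw/2\big),\tag{1}$$
which is the only property of the noise that we use.

## 4 Algorithm

HybridRRD [3] has parameters $\lambda,\rho,\xi>0$ and $\varepsilon\ge0$. It keeps the ridge estimate
$$V_t=\lambda I+\sum_{\tau<t}\mathbf S_\tau,\qquad \theta_t=V_t^{-1}\sum_{\tau<t}\sum_{i=1}^M z_{\tau,i,\pi_\tau(i)}r_{\tau,i},$$
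and the predictions $(\widehat R_t)_{ij}=z_{t,i,j}^\top\theta_t$.

**Hybrid exploration rule.** Round $t$ is *high-width* if $\max_\pi\operatorname{tr}(V_t^{-1}\mathbf S_t(\pi))>\rho$, and then a maximizer is played. Otherwise the round is *low-width* and the sampler below is used. Call these two sets of rounds $\mathcal A$ and $\mathcal B$. The event $\{t\in\mathcal B\}$ is $\mathcal F_t$-measurable.

**Row-wise regularized design (RRD) sampler.** Let $q_t\le d_2$ be the dimension of the span of the current item contexts. If $q_t=0$, a fixed matching is played. Otherwise write $y_{t,j}=U_t\tilde y_{t,j}$, where the $q_t$ columns of $U_t$ are an orthonormal basis of that span. Define
$$\Sigma_{t,i}(P)=\sum_{j=1}^N P_{ij}\tilde y_{t,j}\tilde y_{t,j}^\top,\qquad \Phi_t(P)=\sum_{i=1}^M\log\det\Sigma_{t,i}(P)+\xi\langle P,\widehat R_t\rangle .$$
An oracle supplies an *$\varepsilon$-certificate*: an $\mathcal F_t$-measurable $P_t\in\mathcal M$ such that every $\Sigma_{t,i}(P_t)$ is positive definite and
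$$\langle\nabla\Phi_t(P_t),P'-P_t\rangle\le\varepsilon\qquad\text{for all }P'\in\mathcal M.\tag{2}$$
The matching is then drawn so that $\mathbb E[X_{\pi_t}\mid\mathcal F_t]=P_t$.

## 5 Regret Analysis

### 5.1 Regret Upper Bound

**Setup.** Let $\delta\in(0,1)$ and let $c\ge2$ be any constant. The bound of [3] is expressed through
$$K_T=p\log\Big(1+\frac{MTL^2}{\lambda p}\Big),\qquad \ell_\delta=\max\Big\{1,\log\frac{cT}\delta\Big\},\qquad A_T=\lambda S^2+\sigma^2(K_T+\ell_\delta).$$
We also use
$$\Lambda=Md_2+\varepsilon,\qquad \ell=\log(2/\delta),\qquad \Gamma=\lambda S^2+2\sigma^2K_T+4\sigma^2\ell .$$

**Theorem 4 (Regret upper bound).** *Let Assumptions 1 and 2 hold, and let the oracle return an $\varepsilon$-certificate whenever it is called. For any $\lambda,\xi>0$ and $\rho\in(0,1]$, with probability at least $1-\delta$, HybridRRD satisfies*
$$\mathrm{Reg}(T)\le\frac{4\Lambda T}{\xi}+(6+2\rho\ell)\,\xi\Gamma+2BM\ell+\frac{4BMK_T}{\rho}.\tag{3}$$
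*In particular, take $\lambda=L^2/T$, $\rho=c_\rho/\ell_\delta$ and $\xi=c_\xi\sqrt{\Lambda T/A_T}$, with any constants $c_\rho\in(0,1]$ and $c_\xi>0$. Then, with probability at least $1-\delta$,*
$$\mathrm{Reg}(T)\le\Big(\frac4{c_\xi}+32c_\xi\Big)\sqrt{(Md_2+\varepsilon)TA_T}+\frac4{c_\rho}BM(K_T+1)\ell_\delta.\tag{4}$$
*For $\varepsilon\le Md_2$, this is $\widetilde{\mathcal O}(\sigma d_2\sqrt{d_1MT}+BMd_1d_2)$.*

Inequality (4) is Theorem 4 of [3], and it covers the values of $c_\rho$ and $c_\xi$ chosen there. For $c_\xi=1/3$ and $c_\rho=1$, its two constants are at most $23$ and $4$.

**Proof overview.** Define the estimation error and the realized low-width prediction error by
$$e_t=\theta_t-\theta^\star,\qquad \Psi_t=e_t^\top V_te_t,\qquad Q_t=\mathbb 1\{t\in\mathcal B\}\,e_t^\top \mathbf S_te_t .$$
Both lemmas below are stated under the hypotheses of (3). The first charges regret to $Q_t$.

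**Lemma 5 (One-step regret).** *On every low-width round,*
$$\mathbb E[\mathrm{reg}_t\mid\mathcal F_t]\le\frac{2\Lambda}\xi+\frac\xi2\,\mathbb E[Q_t\mid\mathcal F_t].$$

The second bounds $\Psi_t$ and the sum of the $Q_t$ together.

**Lemma 6 (Estimation and prediction error).** *With probability at least $1-\delta/2$,*
$$\Psi_n+\frac13\sum_{t<n}Q_t\le\Gamma\qquad\text{for all }n\le T+1.$$

Since $Q_t\le\rho\Psi_t$, Lemma 6 also bounds each individual $Q_t$. A Chernoff bound can therefore remove the conditional expectations from both sides of Lemma 5 at once. High-width rounds are few because each one multiplies $\det V_t$ by at least $1+\rho$.

Appendices A and B contain the whole proof. Apart from Markov's inequality, the only tail bound they invoke is Ville's inequality [14]: a nonnegative supermartingale $(Z_n)$ with deterministic $Z_1>0$ satisfies $\mathbb P(\sup_nZ_n>aZ_1)\le1/a$ for every $a>0$.

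### 5.2 Comparison with the Original Proof

| Step | Cho and Oh [3] (their numbering) | This paper |
|---|---|---|
| One-step regret | Pseudoinverse decomposition inequality, Kronecker change of coordinates, range conditions (Lemmas 5, 9, 15) | Cauchy–Schwarz in each row |
| Ridge error | Error recursion, quadratic-form concentration on an enlarged filtration, cross-term martingale, stopping-time bootstrap (Lemmas 12–14) | One Gaussian integral |
| Random sampling | Two Freedman bounds with variance estimates (Lemmas 14, 18) | One Chernoff bound |
| Width split | Determinant and trace bounds (Lemmas 10, 11) | Unchanged |
| Concentration events | Four | Two |

## 6 Limitations

We simplify the analysis and leave the algorithm as it is. The cost of computing a certificate and the additive $\widetilde{\mathcal O}(BMd_1d_2)$ term both remain. The lower bound [3, Theorem 6] is a separate result with a standard testing proof, and we do not revisit it.

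## 7 Conclusion

The guarantee for HybridRRD rests on two facts. For each user, the prediction error is linear in the item context, so exploration costs $Md_2$. Ridge regression has total squared prediction error of order $\sigma^2d_1d_2$ on low-width rounds, up to logarithms and the regularization term. The leading regret term is the square root of $T$ times the product of these two quantities. Lemma 6 uses neither matchings nor bilinearity, so it also applies to other linear models with batched feedback.

# Appendix

## A Row-wise Regularized Design

**Proof of Lemma 5.** If $q_t=0$, all mean rewards vanish and $\mathrm{reg}_t=0$. So let $q_t>0$. Drop the index $t$ from the design quantities, and let $X$ be the incidence matrix of an optimal matching.

Put $\Sigma_i=\Sigma_i(P)$ and $h_{ij}=\tilde y_j^\top\Sigma_i^{-1}\tilde y_j$. Then
$$\nabla\Phi(P)=h+\xi\widehat R,\qquad \langle P,h\rangle=\sum_i\operatorname{tr}(\Sigma_i^{-1}\Sigma_i)=Mq.$$
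Taking $P'=X$ in (2) gives
$$\langle X-P,\widehat R\rangle\le\frac{\varepsilon+Mq-\langle X,h\rangle}{\xi}.\tag{5}$$

The error $D=R-\widehat R$ is linear along each row. Indeed, if $\operatorname{vec}(\Theta_t)=\theta_t$, then $D_{ij}=g_i^\top\tilde y_j$ with $g_i=U^\top(\Theta^\star-\Theta_t)^\top x_i$. Let
$$E_i=g_i^\top\Sigma_ig_i=\sum_jP_{ij}D_{ij}^2 .$$
Since $Q_t=\sum_iD_{i,\pi_t(i)}^2$, we have $\sum_iE_i=\mathbb E[Q_t\mid\mathcal F_t]$. Cauchy–Schwarz and AM–GM give
$$|D_{ij}|\le\sqrt{h_{ij}E_i}\le\frac{h_{ij}}\xi+\frac\xi4E_i .$$
Sum this against $X+P$, whose entries dominate those of $|X-P|$ and whose rows sum to two:
$$\langle X-P,D\rangle\le\frac{\langle X,h\rangle+Mq}\xi+\frac\xi2\,\mathbb E[Q_t\mid\mathcal F_t].\tag{6}$$

Now add (5) and (6). The left sides sum to $\langle X-P,R\rangle=\mathbb E[\mathrm{reg}_t\mid\mathcal F_t]$. On the right, $\langle X,h\rangle$ cancels, and $2Mq+\varepsilon\le2\Lambda$. ∎

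## B Regret Upper Bound

### B.1 High-width and low-width rounds

For $n\le T+1$ we have $\operatorname{tr}V_n\le\lambda p+MTL^2$. AM–GM on the eigenvalues therefore gives
$$\log(\det V_n/\det V_1)\le K_T.\tag{7}$$

Let $Y_t=V_t^{-1/2}\mathbf S_tV_t^{-1/2}\succeq0$. By the exploration rule, $\operatorname{tr}Y_t>\rho$ on $\mathcal A$ and $\operatorname{tr}Y_t\le\rho$ on $\mathcal B$. Hence
$$Y_t\preceq\rho I\quad\text{and}\quad Q_t\le\rho\Psi_t\qquad\text{for }t\in\mathcal B.\tag{8}$$

In every round, $\det V_{t+1}/\det V_t=\det(I+Y_t)\ge1+\operatorname{tr}Y_t$. Thus (7) yields $|\mathcal A|\log(1+\rho)\le K_T$. As $\log(1+\rho)\ge\rho/2$ for $\rho\le1$,
$$\sum_{t\in\mathcal A}\mathrm{reg}_t\le2BM|\mathcal A|\le\frac{4BMK_T}\rho.\tag{9}$$

### B.2 Estimation and cumulative prediction error

**Proof of Lemma 6.** Let $s_t=V_te_t$. The definition of $\theta_t$ gives $s_t=-\lambda\theta^\star+\sum_{\tau<t}\nu_\tau$, so $s_{t+1}=s_t+\nu_t$. Also $\Psi_t=s_t^\top V_t^{-1}s_t$. For $V\succ0$, completing the square shows that
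$$J(s,V):=\frac{1}{\sqrt{\det V}}\exp\Big(\frac{s^\top V^{-1}s}{4\sigma^2}\Big)=c_0\int_{\mathbb R^p}\exp\Big(\frac{2w^\top s-w^\top Vw}{4\sigma^2}\Big)\,dw,$$
where $c_0>0$ depends only on $p$ and $\sigma$.

Passing from $(s_t,V_t)$ to $(s_{t+1},V_{t+1})$ multiplies the integrand by $\exp\big((2w^\top\nu_t-w^\top\mathbf S_tw)/(4\sigma^2)\big)$. By (1), applied to $w/(2\sigma^2)$,
$$\mathbb E\Big[\exp\Big(\frac{2w^\top\nu_t-w^\top\mathbf S_tw}{4\sigma^2}\Big)\,\Big|\,\mathcal G_t\Big]\le\exp\Big(-\frac{w^\top\mathbf S_tw}{8\sigma^2}\Big).$$
Tonelli's theorem now gives the key inequality
$$\mathbb E[J(s_{t+1},V_{t+1})\mid\mathcal G_t]\le J\big(s_t,V_t+\tfrac12\mathbf S_t\big).\tag{10}$$

For $t\in\mathcal B$, the eigenvalues of $Y_t$ lie in $[0,1]$ by (8). On that interval $(1+y/2)^{-1}\le1-y/3$, so $(I+\frac12Y_t)^{-1}\preceq I-\frac13Y_t$. Evaluating both quadratic forms at $V_t^{-1/2}s_t=V_t^{1/2}e_t$ gives
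$$s_t^\top\big(V_t+\tfrac12\mathbf S_t\big)^{-1}s_t\le\Psi_t-\tfrac13Q_t .$$
This also holds for $t\in\mathcal A$, because then $Q_t=0$ and $\mathbf S_t\succeq0$. Since $\det(V_t+\frac12\mathbf S_t)\ge\det V_t$, the right side of (10) is at most $J(s_t,V_t)\,e^{-Q_t/(12\sigma^2)}$.

The variable $Q_t$ is $\mathcal G_t$-measurable, and $\mathcal F_t\subseteq\mathcal G_t\subseteq\mathcal F_{t+1}$. Hence
$$Z_n=J(s_n,V_n)\exp\Big(\frac1{12\sigma^2}\sum_{t<n}Q_t\Big)$$
is a nonnegative $(\mathcal F_n)$-supermartingale with deterministic $Z_1$. By Ville's inequality, with probability at least $1-\delta/2$ we have $Z_n\le(2/\delta)Z_1$ for all $n\le T+1$. Taking logarithms and multiplying by $4\sigma^2$,
$$\Psi_n+\frac13\sum_{t<n}Q_t\le\Psi_1+2\sigma^2\log\frac{\det V_n}{\det V_1}+4\sigma^2\ell .$$
The right side is at most $\Gamma$, by (7) and $\Psi_1=\lambda\|\theta^\star\|_2^2\le\lambda S^2$. ∎

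### B.3 Proof of Theorem 4

Let $\chi_t=\mathbb 1\{t\in\mathcal B,\ \Psi_t\le\Gamma\}$, which is $\mathcal F_t$-measurable. Set
$$\kappa=2BM+2\xi\rho\Gamma,\qquad u_t=\frac{\chi_t\,\mathrm{reg}_t}\kappa,\qquad v_t=\frac{2\xi\chi_tQ_t}\kappa .$$
Both $u_t$ and $v_t$ are $\mathcal F_{t+1}$-measurable. Both lie in $[0,1]$, by $0\le\mathrm{reg}_t\le2BM$ and (8). For $u,v\in[0,1]$,
$$e^{u-v}\le(1+2u)(1-v/2)\le1+2u-v/2 .$$
Lemma 5 therefore gives
$$\mathbb E[e^{u_t-v_t}\mid\mathcal F_t]\le1+\frac{\chi_t}\kappa\,\mathbb E[2\,\mathrm{reg}_t-\xi Q_t\mid\mathcal F_t]\le\exp\Big(\frac{4\Lambda}{\xi\kappa}\Big).$$
Iterating, $\mathbb E\exp\big(\sum_{t\le T}(u_t-v_t)\big)\le\exp\big(4\Lambda T/(\xi\kappa)\big)$. By Markov's inequality, with probability at least $1-\delta/2$,
$$\sum_{t=1}^T\chi_t(\mathrm{reg}_t-2\xi Q_t)\le\frac{4\Lambda T}\xi+\kappa\ell.\tag{11}$$

With probability at least $1-\delta$, both (11) and the conclusion of Lemma 6 hold. In that case $\chi_t=\mathbb 1\{t\in\mathcal B\}$ for every $t$ and $\sum_{t\le T}Q_t\le3\Gamma$, so
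$$\sum_{t\in\mathcal B}\mathrm{reg}_t\le\frac{4\Lambda T}\xi+6\xi\Gamma+(2BM+2\xi\rho\Gamma)\ell .$$
Adding (9) proves (3).

For the stated tuning, $\max\{1,\ell\}\le\ell_\delta$ implies $\rho\le1$, $\rho\ell\le1$ and $\Gamma\le4A_T$. The first two terms of (3) then sum to at most $4\Lambda T/\xi+32\xi A_T$. The last two sum to at most $(4/c_\rho)BM(K_T+1)\ell_\delta$. Substituting $\xi$ gives (4).

Finally, $\lambda=L^2/T$ gives $T\lambda S^2=B^2$ and $K_T=d_1d_2\log\big(1+MT^2/(d_1d_2)\big)$. When $\varepsilon\le Md_2$,
$$\sqrt{\Lambda TA_T}\le B\sqrt{2Md_2}+\sigma\sqrt{2Md_2T(K_T+\ell_\delta)} .$$
Thus (4) is $\widetilde{\mathcal O}(\sigma d_2\sqrt{d_1MT}+BMd_1d_2)$. ∎
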